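\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pk}{\mathcal{P}_{k}}

\title{Bicriteria Input Selection for Joint Performance and Controllability of Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The input nodes of a consensus network should make the network controllable and keep its error small. Submodular methods for this joint problem bound the decrease of the error from a reference value, which does not bound the ratio of the error to its minimum. In this paper, we bound that ratio at the price of additional inputs. We assume that controllability requires the inputs to span a given matroid and to be reachable from every node, as is the case for structural controllability of averaging dynamics. For every $\epsilon>0$, we give a deterministic polynomial-time algorithm that selects at most $\lceil(1+\epsilon)k\rceil$ inputs satisfying these constraints, with cost within a factor $1+O(\epsilon^{-1/2}+\epsilon^{-2})$ of the best $k$ inputs that satisfy them. In connected undirected networks, the cost may be any monotone, convex, homogeneous function of the inverse grounded Laplacian, given by a subgradient oracle. In arbitrary directed networks with positive time constants, the cost is the worst-case convergence time. The factor does not depend on the network, the matroid, or the metric. The undirected result rests on a rounding theorem, which replaces any random choice of feasible input sets by a single set, with a guarantee in the semidefinite order. Finally, we prove that for general metrics and fixed small $\epsilon$, a factor of order $1/\epsilon$ is unavoidable with polynomially many oracle queries, and that with no additional inputs the convergence rate is as hard to approximate as max-min allocation.
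\end{abstract}

\section{Introduction}
\label{sec:intro}
A consensus network is steered by prescribing the states of a few input nodes, which the other nodes follow by averaging. The choice of inputs determines whether the followers can be driven to arbitrary states. It also determines how fast they converge and how strongly they amplify noise. These requirements compete for the same budget, since the nodes needed for controllability may be poorly placed for performance.

Clark, Alomair, Bushnell, and Poovendran \cite{cabp} asked for one efficient method that accounts for both. They expressed controllability through two matroid constraints and treated performance as a monotone submodular function to be maximized. That approach leaves two difficulties. First, the metrics of interest are costs. To apply submodular maximization to a cost $f(S)$, one maximizes $c-f(S)$ for a reference value $c$. Even a $(1-1/e)$ bound then gives only
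\[
f(S)\leq (1-1/e)f(S^{\ast})+c/e,
\]
and $c$ can be arbitrarily larger than the optimal cost $f(S^{\ast})$. Second, many metrics have no submodular structure. Examples are the convergence rate \cite{wang} and the worst of several design specifications.

We keep the controllability constraints and ask for a bound on the cost itself, valid for a whole class of metrics. The object that we approximate is the inverse $G_{S}$ of the Laplacian grounded at the input set $S$, from which the standard metrics are computed.

\subsection{Our Contributions}
Call an input set \emph{admissible} if it spans a given matroid and every node has a path to it. For averaging dynamics, this is exactly structural controllability. Let
\begin{equation}
\label{eq:alpha}
\alpha(\epsilon)=1+C\left(\epsilon^{-1/2}+\epsilon^{-2}\right),\qquad \epsilon>0,
\end{equation}
where $C$ is a sufficiently large absolute constant.

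We first prove that the matrices $G_{S}$ form an approximately convex family (Theorem \ref{thm:average}). In a connected undirected network, for any random admissible set $O$ of size $k$, there is one admissible set $S$ with
\[
|S|\leq\lceil(1+\epsilon)k\rceil \qquad\mbox{and}\qquad G_{S}\preceq \alpha(\epsilon)\,\mathbf{E}[G_{O}].
\]
The set $S$ is computed from the probabilities $\Pr(s\in O)$ alone.

We then give a deterministic polynomial-time algorithm for the joint problem in such networks (Theorem \ref{thm:main}). For any convex function $\Phi$ that is nondecreasing in the semidefinite order and is given by a subgradient oracle, it returns an admissible set $S$ of size at most $\lceil(1+\epsilon)k\rceil$ such that
\[
\Phi\big(G_{S}/\alpha(\epsilon)\big)\leq \min\{\Phi(G_{O}) : O \mbox{ admissible},\ |O|\leq k\}.
\]
For homogeneous metrics, any fixed fraction of additional inputs therefore yields a constant factor, and $O(k/\xi^{2})$ inputs yield a factor $1+\xi$ for $0<\xi\leq 1$. This covers coherence at arbitrary outputs, integrated convergence error, and convergence rate. It also covers any number of simultaneous specifications, with no loss depending on their number. In directed networks with positive time constants, strongly connected or not, we obtain the same factor for the worst-case convergence time (Theorem \ref{thm:directed}).

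Our algorithm exceeds the budget $k$, and we give two reasons for allowing this. For general metrics and fixed $\epsilon\leq 1$, a factor $1/(8\epsilon)$ with $(1+\epsilon)k$ inputs requires exponentially many oracle queries (Theorem \ref{thm:oracle}). With $k$ inputs, maximizing the convergence rate under structural controllability is at least as hard, up to a constant factor, as max-min allocation (Theorem \ref{thm:santa}).

\subsection{Related Work}
Structural controllability is due to Lin \cite{lin}, with the multi-input case in \cite{shields}. The joint problem was formulated in \cite{cabp}, where a $(1-1/e)$ bound is given for the continuous relaxation, and integral bounds are stated for strongly connected networks and several special cases. Greedy methods for control energy under structural controllability were studied in \cite{guo1,guo2}, and the bounds of \cite{guo1} depend on a submodularity ratio or a curvature. Chekuri et al.\ \cite{chekuri} showed, under complexity assumptions, that monotone submodular maximization over the common bases of two matroids has no constant-factor approximation. They obtain a factor $1/2-\epsilon$ when the cardinality is relaxed. Applied to a cost, these guarantees concern its change from a reference value.

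Without the controllability constraint, coherence \cite{patterson1} and convergence error have been approached by supermodularity \cite{clarknoise,clarkconv} and by convex relaxation \cite{lfj}. Exact algorithms are known for one-dimensional networks \cite{patterson2}, while maximizing the convergence rate is NP-hard in general \cite{wang}. Column subset selection \cite{gs} gives a multiplicative bound with additional columns for a trace objective, but it does not treat matroid constraints or the semidefinite order. Semidefinite rounding is available in sparsification and experimental design \cite{bss,allenzhu}, where the number of selected vectors is at least the dimension. Here $k$ may be much smaller than the dimension. We are not aware of an earlier multiplicative bound, independent of the network, for the joint problem with $(1+\epsilon)k$ inputs and small $\epsilon$, or for general convex metrics with $O(k)$ inputs.

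Several of our tools have earlier sources. Replacing many grounded sites by a diagonal potential is a classical idea in homogenization \cite{cm}. The quantities $\ell_{s}$ below are ridge leverage scores \cite{alaoui}, and also root probabilities of random spanning forests \cite{avena}. Lemma \ref{lemma:foster} is Foster's theorem \cite{foster} in the directed form of Tetali \cite{tetali}. We use matroid median rounding \cite{kknss,swamy} as a subroutine. The recursion in Lemma \ref{lemma:trace} resembles that of \cite{pv}, and the outer loop of our algorithm is the relaxation method for linear inequalities \cite{motzkin}.

\subsection{Organization}
Section \ref{sec:prelim} describes the model, the constraints, and the metrics. Section \ref{sec:relax} formulates the problem and derives lower bounds from a relaxation. Section \ref{sec:round} rounds the relaxation, and Section \ref{sec:algo} presents the selection algorithm. Section \ref{sec:cases} treats special cases. Section \ref{sec:lower} contains the hardness results, and Section \ref{sec:conclusion} gives our conclusions.

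\section{Model and Preliminaries}
\label{sec:prelim}
In this section, we define the dynamics, collect the matrix and matroid facts that we need, and specify the controllability constraints and performance metrics.

\subsection{System Model}
The network has node set $V=\{1,\ldots,n\}$ and rational weights $W_{ij}\geq 0$, with $W_{ii}=0$. If $W_{ij}>0$, then $j$ is a \emph{neighbor} of $i$ and $(i,j)$ is an edge. The Laplacian is defined by $(Lx)_{i}=\sum_{j}W_{ij}(x_{i}-x_{j})$. The network is \emph{undirected} if $W$ is symmetric. Given an input set $S$, the dynamics are
\begin{equation}
\label{eq:dynamics}
w_{i}\dot{x}_{i}(t)=-(Lx(t))_{i}\quad (i\notin S),\qquad x_{i}(t)=u_{i}(t)\quad (i\in S).
\end{equation}
The time constants $w_{i}\geq 0$ are rational, and we write $F=\diag(w)$. If some $w_{i}$ vanish, then (\ref{eq:dynamics}) is a descriptor system.

The set $S$ is \emph{input-connected} if every node has a directed path to $S$. In that case the principal submatrix of $L$ indexed by $V\setminus S$ is nonsingular. We let $G_{S}$ denote its inverse, padded with zeros to an $n\times n$ matrix. Inverses of other principal submatrices are padded in the same way. We write $e_{s}$ for a standard basis vector, $z(A)=\sum_{s\in A}z_{s}$, and $\preceq$ for the semidefinite order.

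A matrix $A$ is \emph{transient} if it is nonsingular, its off-diagonal entries are nonpositive, and its row sums are nonnegative. Then $-A$ generates a Markov chain with finite lifetime, and $A^{-1}(v,s)$ is the expected time that the chain spends at $s$ when started at $v$. The following facts are standard.

\begin{lemma}
\label{lemma:basic}
Let $A$ be transient and let $N=A^{-1}$.
\begin{enumerate}
\item[(a)] We have $0\leq N_{vs}\leq N_{ss}$ and $N_{ss}\geq 1/A_{ss}$.
\item[(b)] Deleting row and column $s$ of $A$ changes $N$ to $N-Ne_{s}e_{s}^{T}N/N_{ss}$.
\item[(c)] Deleting indices or increasing diagonal entries keeps $A$ transient and does not increase any entry of $N$. If $A$ is symmetric, it does not increase $N$ in the semidefinite order.
\end{enumerate}
\end{lemma}

\subsection{Matroids and the Matroid Median Problem}
Let $\M$ be a matroid on $V$ with rank function $\rho$, given by an independence oracle. A set $S$ \emph{spans} $\M$ if $\rho(S)=\rho(V)$. For $\rho(V)\leq k\leq n$, the spanning sets of size $k$ are the bases of a matroid $\M_{k}$, the union of $\M$ with a uniform matroid \cite{oxley}. Its rank function is
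\begin{equation}
\label{eq:elong}
\rho_{k}(A)=\min\{|A|,\ \rho(A)+k-\rho(V)\}.
\end{equation}
Let $\Pk$ be the convex hull of the incidence vectors of these bases. Euclidean projection onto $\Pk$ takes polynomial time, by the decomposition algorithm for base polyhedra \cite{fujishige}. We use the following rounding theorem.

\begin{theorem}[\cite{swamy}]
\label{thm:median}
Let $r$ be a metric on $V$, let $m_{s}\geq 0$ be demands, and let $\M'$ be a matroid on $V$ with rank function $\rho'$. Suppose that $z\geq 0$ satisfies $z(A)\leq\rho'(A)$ for all $A\subseteq V$, and that $P$ is a row-stochastic matrix with $P_{su}\leq z_{u}$ for all $s,u$. Then a deterministic polynomial-time algorithm, given $r$, $m$, and $\M'$, finds a nonempty independent set $I$ with
\[
\sum_{s}m_{s}\min_{u\in I}r(s,u)\leq 8\sum_{s,u}m_{s}P_{su}r(s,u).
\]
\end{theorem}

\subsection{Controllability Constraints}
\begin{definition}
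An input set is \emph{admissible} if it spans $\M$ and is input-connected.
\end{definition}

Supersets of admissible sets are admissible. A set is input-connected if and only if it meets every strongly connected component with no outgoing edge, which is a spanning condition in a partition matroid. Admissibility thus consists of a rank constraint and a connectivity constraint, as in \cite{cabp}.

The basic example is \emph{averaging dynamics}, in which $w_{i}=L_{ii}>0$ for all $i$. The followers then obey $\dot{x}_{i}=-x_{i}+\sum_{j}p_{ij}x_{j}$ with $p_{ij}=W_{ij}/L_{ii}$. Regard the diagonal entries as fixed and the nonzero $p_{ij}$ as free parameters. The system is \emph{structurally controllable} if it is controllable for some, and hence almost all, values of these parameters.

\begin{lemma}
\label{lemma:lin}
Let $\M$ be the dual of the transversal matroid in which a set of nodes is independent if its members can be assigned distinct neighbors. Averaging dynamics are structurally controllable from $S$ if and only if $S$ is admissible.
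\end{lemma}

\begin{proof}
Adding the identity to the state matrix does not affect controllability. By \cite{lin,shields}, the resulting system of free parameters is structurally controllable if and only if $S$ is input-connected and the nodes of $V\setminus S$ can be assigned distinct neighbors. A set is independent in a matroid exactly when its complement spans the dual.
\end{proof}

Our algorithmic results hold for every matroid $\M$, including the zero-mode matroid of \cite{cabp}. What they guarantee is admissibility. We do not claim that admissibility characterizes controllability of all systems with fixed and free entries, for which even minimum input selection is NP-hard \cite{olshevsky,terasaki}. As in \cite{cabp}, performance is evaluated at the given weights.

\subsection{Performance Metrics}
For undirected networks we allow the following class. Examples are given in Section \ref{sec:cases}.

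\begin{definition}
\label{def:convex}
A \emph{convex metric} is a real-valued convex function $\Phi$ on the positive semidefinite matrices such that $X\preceq X'$ implies $\Phi(X)\leq\Phi(X')$. It is given by an oracle that, for rational $X\succeq 0$, returns $\Phi(X)$ and a matrix $Q\succeq 0$ with
\[
\Phi(X')\geq\Phi(X)+\tr\big(Q(X'-X)\big)\qquad\mbox{for all } X'\succeq 0.
\]
The answers are rational and of polynomial length. The metric is \emph{homogeneous} if $\Phi(tX)=t\Phi(X)$ for $t\geq 0$.
\end{definition}

For directed networks we use the following metric.

\begin{definition}
Suppose that $w>0$. The \emph{convergence time} of an input-connected set $S$ is $T(S)=\|G_{S}w\|_{\infty}$.
\end{definition}

If the inputs are held at $x^{\ast}$, then $T(S)$ is the largest value of $\int_{0}^{\infty}|x_{i}(t)-x^{\ast}|\,dt$ over all nodes $i$ and all initial states with $\|x(0)-x^{\ast}\one\|_{\infty}\leq 1$. It is also the largest expected hitting time of $S$ for the chain generated by $-F^{-1}L$. By Markov's inequality and the Markov property, the time needed to halve the worst-case error lies between $T(S)/2$ and $2T(S)$.

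\section{Problem Formulation and Relaxation by Pinning Gains}
\label{sec:relax}
The joint performance and controllability problem is
\begin{equation}
\label{eq:problem}
\begin{array}{ll}
\mbox{minimize} & \Phi(G_{S})\\
\mbox{s.t.} & S \mbox{ admissible},\quad |S|\leq k,
\end{array}
\end{equation}
which we assume to be feasible. Either the network is connected and undirected and $\Phi$ is a convex metric, or $w>0$ and $\Phi(X)=\|Xw\|_{\infty}$. In this section, we map each fractional input set to a vector of feedback gains, and show that the gains give a lower bound on the cost of every input set.

We fix a rational $\epsilon>0$ with $\lceil(1+\epsilon)k\rceil<n$, since otherwise $S=V$ meets all of our bounds. Until Section \ref{subsec:reducible}, the network is strongly connected, so every nonempty set is input-connected. Choose a rational $\beta$ between $\frac{1}{8}\min\{\epsilon,\sqrt{\epsilon}\}$ and $\frac{1}{4}\min\{\epsilon,\sqrt{\epsilon}\}$, and set
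\[
\delta=\frac{\min\{1,\epsilon\}}{20},\qquad \eta=\frac{1200(1+\beta)}{\epsilon},\qquad \alpha_{0}=\left(1+\frac{2}{\beta}\right)(1+\eta).
\]
Considering the cases $\epsilon\leq 1$ and $\epsilon\geq 1$ separately gives, for a suitable $C$ in (\ref{eq:alpha}),
\begin{equation}
\label{eq:params}
(1+\delta)^{2}(1+\beta)\leq 1+\frac{\epsilon}{2},\qquad \left(1+\frac{2}{1+\epsilon}\right)\alpha_{0}\leq\alpha(\epsilon).
\end{equation}
Polynomial time means polynomial in the input length and $1/\epsilon$.

\subsection{Mapping Fractional Input Sets to Pinning Gains}
A \emph{pinning} consists of a set $Y\subsetneq V$ of grounded nodes, possibly empty, and gains $\kappa_{s}>0$ on $U=V\setminus Y$. We put $\kappa_{s}=0$ on $Y$ and define
\[
\Delta=\diag(\kappa),\qquad K=L+\Delta,\qquad \Gamma=(K_{UU})^{-1}.
\]
The \emph{leverage} of a node is $\ell_{s}=\kappa_{s}\Gamma_{ss}$ for $s\in U$, and $\ell_{s}=1$ for $s\in Y$. The \emph{size} of the pinning is $d=\sum_{s\in V}\ell_{s}$. Since $K_{UU}\one\geq\kappa$ on $U$, we have
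\begin{equation}
\label{eq:substoch}
\Gamma\kappa\leq\one,
\end{equation}
and in particular $\ell_{s}\leq 1$. The leverage, rather than the gain, measures the fraction of an input spent at a node.

\begin{lemma}
\label{lemma:gains}
Given a rational $y\in\Pk$, one can compute in polynomial time a pinning such that $\ell_{s}\geq(1+\beta)y_{s}$ for all $s\in U$ and $d\leq(1+\delta)^{2}(1+\beta)k$.
\end{lemma}

We defer the proof, a scaling argument, to the appendix.

\subsection{Lower Bounds That Are Linear in the Input Set}
The next lemma takes the place of submodularity. It bounds the benefit of an input set by a sum of single-node terms, in the semidefinite order. For a pinning of an undirected network, define $D_{s}=0$ for $s\in Y$ and
\[
D_{s}=\frac{1}{\Gamma_{ss}}\,\Gamma\Big(e_{s}e_{s}^{T}+\frac{1}{2}\sum_{u,v\in V}\Gamma_{sv}W_{uv}(e_{u}-e_{v})(e_{u}-e_{v})^{T}\Big)\Gamma\succeq 0\qquad (s\in U).
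\]

\begin{lemma}
\label{lemma:lmi}
If the network is undirected, then for every nonempty $O\subseteq V$,
\[
\sum_{s\in V}\ell_{s}D_{s}\preceq\Gamma\qquad\mbox{and}\qquad G_{O}\succeq\Gamma-\sum_{s\in O}D_{s}.
\]
\end{lemma}

\begin{proof}
Fix $z\in\mathbb{R}^{n}$. Let $\varphi=\Gamma z$ and $\gamma_{v}=\frac{1}{2}\sum_{u}W_{uv}(\varphi_{u}-\varphi_{v})^{2}$. Then $\sum_{v}\gamma_{v}=\varphi^{T}L\varphi$, and
\[
z^{T}D_{s}z=\frac{\varphi_{s}^{2}+(\Gamma\gamma)_{s}}{\Gamma_{ss}}\qquad (s\in U).
\]
By (\ref{eq:substoch}) and the symmetry of $\Gamma$,
\[
\sum_{s}\ell_{s}z^{T}D_{s}z=\varphi^{T}\Delta\varphi+\kappa^{T}\Gamma\gamma\leq\varphi^{T}K\varphi=z^{T}\Gamma z,
\]
which is the first claim.

Let $h$ equal $0$ on $Y$ and $1$ on $O\cap U$, and satisfy $(Kh)_{v}=0$ on $U\setminus O$. This is the probability that the chain generated by $-K_{UU}$ visits $O$, so $0\leq h\leq 1$. Let $\nu$ equal $Kh$ on $U$ and $0$ on $Y$. Then $\nu$ is nonnegative and supported on $O\cap U$, and $h=\Gamma\nu$. For $s\in O\cap U$ we have $1=h_{s}\geq\Gamma_{ss}\nu_{s}$, and hence
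\begin{equation}
\label{eq:nu}
0\leq\nu_{s}\leq 1/\Gamma_{ss}.
\end{equation}

In what follows, products of vectors are taken entrywise. The vector $\psi=\varphi-\varphi h$ vanishes on $O\cup Y$. Since $z^{T}G_{O}z$ is the maximum of $2z^{T}x-x^{T}Lx$ over all $x$ that vanish on $O$, and since $K\varphi=z$ on $U$,
\begin{equation}
\label{eq:variational}
z^{T}G_{O}z\geq 2\varphi^{T}K\psi-\psi^{T}K\psi=z^{T}\Gamma z-(\varphi h)^{T}K(\varphi h).
\end{equation}
We apply the ground-state identity
\[
(\varphi_{u}h_{u}-\varphi_{v}h_{v})^{2}=h_{u}h_{v}(\varphi_{u}-\varphi_{v})^{2}+(h_{u}-h_{v})(\varphi_{u}^{2}h_{u}-\varphi_{v}^{2}h_{v})
\]
to each edge. Using $h_{u}\leq 1$, we obtain
\begin{align*}
(\varphi h)^{T}K(\varphi h)&=\frac{1}{2}\sum_{u,v}W_{uv}h_{u}h_{v}(\varphi_{u}-\varphi_{v})^{2}+(\varphi^{2}h)^{T}Kh\\
&\leq h^{T}\gamma+\sum_{s\in O\cap U}\nu_{s}\varphi_{s}^{2}
=\sum_{s\in O\cap U}\nu_{s}\big((\Gamma\gamma)_{s}+\varphi_{s}^{2}\big).
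\end{align*}
By (\ref{eq:nu}), the last sum is at most $\sum_{s\in O}z^{T}D_{s}z$. Substituting into (\ref{eq:variational}) gives the second claim.
\end{proof}

In directed networks there is a scalar counterpart.

\begin{lemma}
\label{lemma:directed_cut}
Let $z\geq 0$, and let $v$ maximize $(\Gamma z)_{v}$. Define $g_{s}=\Gamma_{vs}/\Gamma_{ss}$ on $U$ and $g_{s}=0$ on $Y$. Then $g\in[0,1]^{n}$, $\sum_{s}\ell_{s}g_{s}\leq 1$, and every nonempty $O\subseteq V$ satisfies
\[
(G_{O}z)_{v}\geq(1-g(O))\,\|\Gamma z\|_{\infty}.
\]
\end{lemma}

\begin{proof}
The first two claims follow from Lemma \ref{lemma:basic}(a) and (\ref{eq:substoch}). Let
\[
x=G_{O}z+\|\Gamma z\|_{\infty}\sum_{s\in O\cap U}\frac{\Gamma e_{s}}{\Gamma_{ss}}-\Gamma z.
\]
Then $x\geq 0$ on $O\cup Y$. On $B=U\setminus O$ we have $Kx=\Delta G_{O}z\geq 0$. The off-diagonal entries of $K$ are nonpositive, so $K_{BB}x_{B}\geq 0$, and therefore $x_{B}\geq 0$. The inequality $x_{v}\geq 0$ is the last claim.
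\end{proof}

\section{Rounding Pinning Gains to an Admissible Input Set}
\label{sec:round}
We round in two stages. The first finds an admissible set $S_{0}$ with $\tr(\Delta G_{S_{0}})=O(d)$. The second adds a few inputs, turning this bound on a trace into a bound on a norm.

\subsection{Mapping a Pinning to a Matroid Median Problem}
A Laplacian is \emph{balanced} if its column sums vanish. For a strongly connected balanced Laplacian, the equation $Lx=e_{s}-e_{u}$ has a solution that is unique up to an additive constant. We define the \emph{resistance} $r(s,u)=x_{s}-x_{u}$. The following known facts \cite{foster,tetali} have a short proof, which we include.

\begin{lemma}
\label{lemma:foster}
If $L$ is strongly connected and balanced, then $r$ is a metric, $r(s,u)=G_{\{u\}}(s,s)$, and $\sum_{s,u}W_{su}r(s,u)\leq 2(n-1)$.
\end{lemma}

\begin{proof}
Fix a node $o$. If $z$ sums to zero, then $LG_{\{o\}}z=z$, because the two sides agree outside $o$ and both sum to zero. Hence
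\[
r(s,u)=(e_{s}-e_{u})^{T}G_{\{o\}}(e_{s}-e_{u}).
\]
This expression is symmetric in $s$ and $u$. Taking $o=u$ gives $r(s,u)=G_{\{u\}}(s,s)$, which is positive for $s\neq u$. By Lemma \ref{lemma:basic}(a), any two entries of the solution $G_{\{u\}}e_{s}$ differ by at most $r(s,u)$. Adding the solutions for the pairs $(s,v)$ and $(v,u)$ gives the triangle inequality.

Let $A$ be $L$ with row and column $o$ deleted. By balance, $\sum_{s,u}W_{su}(e_{s}-e_{u})(e_{s}-e_{u})^{T}=L+L^{T}$, so
\[
\sum_{s,u}W_{su}r(s,u)=n-1+\tr(A^{-1}A^{T}).
\]
The matrix $H=(A+A^{T})/2$ is a grounded Laplacian of a connected undirected graph, so it is positive definite. Write $A=H^{1/2}(I+Z)H^{1/2}$ with $Z$ skew-symmetric. Then $A^{-1}A^{T}$ is similar to the orthogonal matrix $(I+Z)^{-1}(I-Z)$, whose trace is at most $n-1$.
\end{proof}

We apply this lemma to an auxiliary network. The number of nodes cancels, and only the size of the pinning remains.

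\begin{lemma}
\label{lemma:assignment}
If $L$ is strongly connected and balanced, then for every pinning there is a row-stochastic matrix $P$ such that $P_{su}\leq\ell_{u}$ for all $s,u$, $P_{ss}=1$ for $s\in Y$, and
\[
\sum_{s\in U}\sum_{u\in V}\kappa_{s}P_{su}r(s,u)\leq 2(d-1).
\]
\end{lemma}

\begin{proof}
First suppose that $Y=\emptyset$, and let $P=\Gamma\Delta$. Since $K\one=\kappa$, the matrix $P$ is stochastic. Lemma \ref{lemma:basic}(a) gives $P_{su}\leq P_{uu}=\ell_{u}$. The matrix
\[
\tilde{L}=\Delta-\Delta\Gamma\Delta=L\Gamma\Delta
\]
is a balanced Laplacian with weights $\tilde{W}_{su}=\kappa_{s}P_{su}>0$ for $s\neq u$. The weighted in-degree and out-degree of node $s$ both equal $\kappa_{s}(1-\ell_{s})$.

If $Lx=z$, then $\tilde{L}(x+\Delta^{-1}z)=L\Gamma(\Delta+L)x=z$. The resistances of $\tilde{L}$ are therefore
\[
\tilde{r}(s,u)=r(s,u)+\frac{1}{\kappa_{s}}+\frac{1}{\kappa_{u}}\qquad (s\neq u).
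\]
Lemma \ref{lemma:foster}, applied to $\tilde{L}$, now gives
\[
\sum_{s,u}\kappa_{s}P_{su}r(s,u)+2\sum_{s}(1-\ell_{s})\leq 2(n-1),
\]
which is the required inequality.

If $Y\neq\emptyset$, give each node of $Y$ a finite gain $M$ instead of grounding it, and apply the first case. As $M\to\infty$, the leverages on $U$ converge to $\ell_{s}$, while those on $Y$ are at most $1$. Discard the nonnegative terms with $s\in Y$ from the inequality, and pass to a subsequence along which the stochastic matrices converge. Replacing row $s$ of the limit by $e_{s}^{T}$ for each $s\in Y$ gives $P$.
\end{proof}

\begin{lemma}
\label{lemma:first_stage}
Let $y\in\Pk$, and consider a pinning with $\ell\geq y$. One can compute in polynomial time an admissible set $S_{0}\supseteq Y$ with $|S_{0}|=\lceil d\rceil$ and $\tr(\Delta G_{S_{0}})\leq 16d$.
\end{lemma}

\begin{proof}
Let $\pi>0$ satisfy $\pi^{T}L=0$. Multiplying both $L$ and $\Delta$ on the left by $\diag(\pi)$ changes neither the leverages nor $\tr(\Delta G_{S})$. We may thus assume that $L$ is balanced.

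Let $k'=\lceil d\rceil$, so that $k\leq k'\leq n$. For $A\subseteq V$ we have $\ell(A)\leq|A|$. Since $\ell\geq y$, we also have
\[
\ell(A)\leq y(A)+d-k\leq\rho(A)+k'-\rho(V).
\]
By (\ref{eq:elong}), $\ell(A)\leq\rho_{k'}(A)$.

Apply Theorem \ref{thm:median} to $\M_{k'}$ and the resistance metric, with $z=\ell$ and the matrix $P$ of Lemma \ref{lemma:assignment}. The demand of $s\in U$ is $\kappa_{s}$. The demand of $s\in Y$ is $17d/\min_{u\neq s}r(s,u)$, which contributes nothing to the fractional cost. We obtain an independent set of cost at most $16d$, and such a set must contain $Y$. Extend it to a basis $S_{0}$ of $\M_{k'}$. Then $S_{0}$ spans $\M$, and $G_{S_{0}}(s,s)\leq\min_{u\in S_{0}}r(s,u)$ by Lemmas \ref{lemma:basic}(c) and \ref{lemma:foster}. Summing with weights $\kappa_{s}$ gives the trace bound.
\end{proof}

\subsection{From a Trace Bound to a Uniform Bound}
\begin{lemma}
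\label{lemma:trace}
Let $A$ be transient with $\tr(A^{-1})\leq t$, and let $\eta>0$. One can find in polynomial time a set $J$ of at most $32t/\eta$ indices such that, after they are deleted, every row sum of the inverse is at most $\eta$.
\end{lemma}

\begin{proof}
For an index set $B$, let $N_{B}=(A_{BB})^{-1}$ and $\tau_{B}=N_{B}\one$. The vector $\tau_{B}$ gives the expected times to leave $B$, where the end of the lifetime counts as leaving. By Lemma \ref{lemma:basic}(a), $\|\tau_{B}\|_{\infty}\leq\tr N_{B}$.

We first claim that if $\tr N_{B}\leq t'$ and $p$ is a probability vector, then for each integer $j\geq 0$ we can find a set $J'$ of at most $j$ indices with
\begin{equation}
\label{eq:greedy}
p^{T}\tau_{B\setminus J'}\leq\frac{2t'}{j+2}.
\end{equation}
Delete indices greedily. Let $N$ be the current inverse, and suppose that $m=p^{T}N\one>0$. By Lemma \ref{lemma:basic}(b), deleting $s$ decreases $m$ by $(p^{T}N)_{s}(N\one)_{s}/N_{ss}$. Averaging with weights $N_{ss}$ shows that the best decrease is at least $p^{T}N^{2}\one/t'$. The exit time from initial distribution $p$ has mean $m$ and second moment $2p^{T}N^{2}\one$, so the decrease is at least $m^{2}/(2t')$. Each deletion therefore makes $m$ zero or increases $1/m$ by at least $1/(2t')$. Initially $m\leq t'$, and (\ref{eq:greedy}) follows.

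Now let $t_{i}=t/4^{i}$ and $\eta_{i}=\eta/2^{i+1}$, and let $B_{0}$ be the full index set. Given a nonempty $B_{i}$ with $\tr N_{B_{i}}\leq t_{i}$, let $p$ be proportional to the diagonal of $N_{B_{i}}$. Apply (\ref{eq:greedy}) with $j=\lfloor 8t_{i}/\eta_{i}\rfloor$ to obtain $J_{i}$ with $p^{T}\tau_{B_{i}\setminus J_{i}}\leq\eta_{i}/4$. Define
\[
B_{i+1}=\{v\in B_{i}:\tau_{B_{i}\setminus J_{i}}(v)>\eta_{i}\}.
\]
Markov's inequality gives $p(B_{i+1})\leq 1/4$. Hence $B_{i+1}$ is a proper subset of $B_{i}$, and $\tr N_{B_{i+1}}\leq t_{i+1}$ by Lemma \ref{lemma:basic}(c). The number of rounds before $B_{i}$ is empty is at most the dimension of $A$. The set $J=\bigcup_{i}J_{i}$ has size at most $\sum_{i}8t_{i}/\eta_{i}\leq 32t/\eta$.

Let $\sigma_{i}=\|\tau_{B_{i}\setminus J}\|_{\infty}$. Start the chain in $B_{i}\setminus J$ and wait until it is outside $B_{i+1}\setminus J$, which takes expected time at most $\sigma_{i+1}$. At that moment it has either left $B_{i}\setminus J$, or it is at a node of $B_{i}\setminus B_{i+1}$. In the second case it leaves $B_{i}\setminus J$ in further expected time at most $\eta_{i}$. Thus $\sigma_{i}\leq\sigma_{i+1}+\eta_{i}$, and $\sigma_{0}\leq\sum_{i}\eta_{i}\leq\eta$.
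\end{proof}

\subsection{The Rounding Theorem}
We now combine the two stages.

\begin{lemma}
\label{lemma:round}
Let $y\in\Pk$ be rational, and let $\Gamma$ be given by the pinning of Lemma \ref{lemma:gains}. One can compute in polynomial time an admissible set $S$ with $|S|\leq\lceil(1+\epsilon)k\rceil$ such that
\[
\|G_{S}z\|_{\infty}\leq(1+\eta)\|\Gamma z\|_{\infty}\qquad\mbox{for all } z\geq 0.
\]
If the network is undirected, then also $G_{S}\preceq(1+\eta)\Gamma$.
\end{lemma}

\begin{proof}
Take $S_{0}$ from Lemma \ref{lemma:first_stage}. The gains are positive on $B=V\setminus S_{0}$, and $A=\Delta_{BB}^{-1}L_{BB}$ is transient with $\tr(A^{-1})\leq 16d$. Let $J$ be given by Lemma \ref{lemma:trace}, and let $S=S_{0}\cup J$. Then $S$ is admissible and
\begin{equation}
\label{eq:rowsum}
\|G_{S}\kappa\|_{\infty}\leq\eta.
\end{equation}
By (\ref{eq:params}), $|S_{0}|\leq\lceil(1+\epsilon/2)k\rceil$. Also $|J|\leq 512d/\eta\leq\epsilon k/2$. Since $|J|$ is an integer, $|S|\leq\lceil(1+\epsilon)k\rceil$.

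Let $R=V\setminus S$, which is contained in $U$, and let $\Gamma'=(K_{RR})^{-1}$. By Lemma \ref{lemma:basic}(c), $\Gamma'\leq\Gamma$ entrywise. The identity $G_{S}=\Gamma'+G_{S}\Delta\Gamma'$ and (\ref{eq:rowsum}) give the first bound.

In the undirected case, (\ref{eq:rowsum}) shows that the nonnegative matrix $G_{S}\Delta$ has spectral radius at most $\eta$. Hence $\Delta_{RR}\preceq\eta L_{RR}$, that is, $K_{RR}\preceq(1+\eta)L_{RR}$. Inverting gives $G_{S}\preceq(1+\eta)\Gamma'\preceq(1+\eta)\Gamma$.
\end{proof}

\begin{theorem}
\label{thm:average}
Let the network be strongly connected, and let $O$ be a random admissible set of size $k$. There is an admissible set $S$ with $|S|\leq\lceil(1+\epsilon)k\rceil$, depending on the distribution of $O$ only through $y_{s}=\Pr(s\in O)$, such that
\[
\|G_{S}z\|_{\infty}\leq\alpha_{0}\|\mathbf{E}[G_{O}]z\|_{\infty}\qquad\mbox{for all } z\geq 0.
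\]
If the network is undirected, then also $G_{S}\preceq\alpha_{0}\mathbf{E}[G_{O}]$. For rational $y$, the set $S$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
We have $y\in\Pk$. Let $S$ be the set of Lemma \ref{lemma:round}, whose construction uses rationality only for the running time. Since $y_{s}\leq\ell_{s}/(1+\beta)$ on $U$, taking expectations in Lemma \ref{lemma:directed_cut} and, in the undirected case, in Lemma \ref{lemma:lmi} gives
\[
\|\mathbf{E}[G_{O}]z\|_{\infty}\geq\frac{\beta}{1+\beta}\|\Gamma z\|_{\infty},\qquad \mathbf{E}[G_{O}]\succeq\frac{\beta}{1+\beta}\Gamma.
\]
The theorem follows because $(1+1/\beta)(1+\eta)\leq\alpha_{0}$.
\end{proof}

\section{Input Selection for Joint Performance and Controllability}
\label{sec:algo}
It remains to find a good fractional input set. We show that any point $y$ is either good enough to round, or supplies a direction that leads closer to an optimal set.

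\subsection{Strongly Connected Networks}
Define
\[
\theta=\frac{2}{2+\beta},\qquad \mu=\theta-\frac{1}{1+\beta}=\frac{\beta}{(1+\beta)(2+\beta)}.
\]

\begin{lemma}
\label{lemma:direction}
Let $y\in\Pk$ be rational, and consider the pinning of Lemma \ref{lemma:gains}. For either type of metric in (\ref{eq:problem}), one can compute in polynomial time a vector $g\in[0,1]^{n}$ with $g^{T}y\leq\theta-\mu$ such that, for every nonempty $O\subseteq V$,
\[
g(O)\leq\theta\quad\mbox{implies}\quad\Phi\big((1-\theta)\Gamma\big)\leq\Phi(G_{O}).
\]
\end{lemma}

\begin{proof}
For the convergence time, take the vector $g$ of Lemma \ref{lemma:directed_cut} with $z=w$. Then $g^{T}y\leq g^{T}\ell/(1+\beta)\leq\theta-\mu$, and the implication is immediate.

For a convex metric, let $Q\succeq 0$ be the subgradient returned at $(1-\theta)\Gamma$. If $\tr(Q\Gamma)=0$, the subgradient inequality gives the conclusion for every $O$, and we take $g=0$. Otherwise let
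\[
g_{s}=\min\left\{1,\ \frac{\tr(QD_{s})}{\tr(Q\Gamma)}\right\}.
\]
This vector vanishes on $Y$, and Lemma \ref{lemma:lmi} gives $g^{T}\ell\leq 1$. Hence $g^{T}y\leq\theta-\mu$. If $g(O)\leq\theta<1$, then no entry of $g$ in $O$ was truncated, so Lemma \ref{lemma:lmi} gives
\[
\tr\big(Q(G_{O}-(1-\theta)\Gamma)\big)\geq(\theta-g(O))\tr(Q\Gamma)\geq 0.
\]
The subgradient inequality completes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{Selecting an admissible input set in a strongly connected network.}
\label{algo:select}
\begin{algorithmic}[1]
\State \textbf{Input:} Laplacian $L$, matroid $\M$, metric $\Phi$, budget $k$, parameter $\epsilon$
\State $y\leftarrow$ incidence vector of any basis of $\M_{k}$
\For{$t=1,\ldots,\lceil n^{2}/\mu^{2}\rceil$}
\State compute a pinning from $y$ (Lemma \ref{lemma:gains})
\State round it to an admissible set $S^{(t)}$ (Lemma \ref{lemma:round})
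\State compute the vector $g$ (Lemma \ref{lemma:direction})
\State $y\leftarrow$ Euclidean projection of $y+(\mu/n)g$ onto $\Pk$
\EndFor
\State \Return the set $S^{(t)}$ with the smallest value of $\Phi(G_{S^{(t)}}/\alpha_{0})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Suppose that the network is connected and undirected and $\Phi$ is a convex metric, or that the network is strongly connected, $w>0$, and $\Phi(X)=\|Xw\|_{\infty}$. Let $S^{\ast}$ be an optimal solution of (\ref{eq:problem}). Algorithm \ref{algo:select} runs in deterministic polynomial time and returns an admissible set $S$ with
\[
|S|\leq\lceil(1+\epsilon)k\rceil\qquad\mbox{and}\qquad\Phi(G_{S}/\alpha_{0})\leq\Phi(G_{S^{\ast}}).
\]
In particular, if $\Phi$ is homogeneous, then $\Phi(G_{S})\leq\alpha(\epsilon)\Phi(G_{S^{\ast}})$.
\end{theorem}

\begin{proof}
Adding inputs preserves admissibility and does not increase the cost, so we may assume that $|S^{\ast}|=k$. Its incidence vector $y^{\ast}$ lies in $\Pk$.

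Consider an iteration in which $g(S^{\ast})>\theta$. Then $g^{T}(y^{\ast}-y)>\mu$. Projection onto $\Pk$ does not increase the distance to $y^{\ast}$, and $\|g\|_{2}^{2}\leq n$. The next iterate $y'$ therefore satisfies
\[
\|y'-y^{\ast}\|_{2}^{2}<\|y-y^{\ast}\|_{2}^{2}-\frac{2\mu^{2}}{n}+\frac{\mu^{2}}{n}=\|y-y^{\ast}\|_{2}^{2}-\frac{\mu^{2}}{n}.
\]
The squared distance is initially at most $n$, so some iteration $t$ has $g(S^{\ast})\leq\theta$. Since $(1+\eta)/\alpha_{0}=1-\theta$, Lemmas \ref{lemma:round} and \ref{lemma:direction} give, in that iteration,
\[
\Phi(G_{S^{(t)}}/\alpha_{0})\leq\Phi\big((1-\theta)\Gamma\big)\leq\Phi(G_{S^{\ast}}).
\]
The returned set is at least as good.

Because $\epsilon<n$, the number of iterations is polynomial in $n$ and $1/\epsilon$. The proof of Lemma \ref{lemma:gains} bounds the bit length of $\kappa$, and hence that of $g$, independently of $y$. Projection onto $\Pk$ adds a constant on each block of a partition of $V$ so that the block sums become integers. It thus multiplies the common denominator by at most $n!$. The bit length of $y$ consequently grows by at most a fixed polynomial in each iteration.
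\end{proof}

\subsection{Arbitrary Directed Networks}
\label{subsec:reducible}
Without strong connectivity, both constraints in the definition of admissibility are active. The connectivity constraint needs no separate rounding, because a small convergence time enforces it.

\begin{theorem}
\label{thm:directed}
For any directed network with $w>0$ that has an admissible set of size at most $k$, a deterministic polynomial-time algorithm returns an admissible set $S$ with $|S|\leq\lceil(1+\epsilon)k\rceil$ and
\[
T(S)\leq\alpha(\epsilon)\min\{T(O): O \mbox{ admissible},\ |O|\leq k\}.
\]
\end{theorem}

\begin{proof}
Replacing $L$ by $F^{-1}L$, we may assume that $w=\one$. Let $O$ be optimal. Cramer's rule gives a computable bound $T_{0}\geq T(O)$ of polynomial bit length. Let $\zeta=1/(2n\alpha_{0}T_{0}(2+\epsilon))$, and add $\zeta$ to every weight $W_{ij}$ with $i\neq j$. We use primes for the resulting strongly connected network, and let $S$ be the output of Algorithm \ref{algo:select} on that network, with the same matroid. Then $S$ spans $\M$ and $T'(S)\leq\alpha_{0}T'(O)$.

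The vector $\tau=G_{O}\one$ satisfies $L'\tau\geq 1-\zeta nT(O)>0$ outside $O$. Multiplying by $G'_{O}$ gives $1/T'(O)\geq 1/T(O)-\zeta n$. Therefore
\begin{equation}
\label{eq:perturb}
\frac{1}{T'(S)}-\zeta n\geq\frac{1}{\alpha_{0}T(O)}-2\zeta n\geq\frac{1+\epsilon}{2+\epsilon}\cdot\frac{1}{\alpha_{0}T(O)}>0.
\end{equation}
It follows that $\tau'=G'_{S}\one$ satisfies $L\tau'\geq 1-\zeta nT'(S)>0$ outside $S$.

Suppose that some nodes have no path to $S$ in the original network. No edge leaves the set of such nodes, so $(L\tau')_{v}\leq 0$ at a node $v$ that minimizes $\tau'$ over this set. This is a contradiction, and hence $S$ is input-connected. Multiplying the inequality for $L\tau'$ by $G_{S}$ gives $1/T(S)\geq 1/T'(S)-\zeta n$. The theorem follows from (\ref{eq:perturb}) and (\ref{eq:params}).
\end{proof}

\section{Special Cases}
\label{sec:cases}
In this section the network is connected and undirected. Each guarantee is for an admissible set of size at most $\lceil(1+\epsilon)k\rceil$, computed in polynomial time and compared with the best admissible set of size at most $k$.

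\subsection{Coherence and Convergence Error}
Suppose that $F=I$, the inputs are held at zero, and the followers are driven by independent white noise of unit intensity. The steady-state covariance is $G_{S}/2$. For any rational output matrix $H$, the variance of $Hx$ is thus $\frac{1}{2}\tr(HG_{S}H^{T})$, and $H=I$ gives the coherence. The entries of $H$ may have either sign, so relative position errors are included.

Without noise and for any $w\geq 0$, the derivative of $x^{T}FG_{S}Fx$ along (\ref{eq:dynamics}) with zero inputs is $-2x^{T}Fx$. The integrated error from initial state $x_{0}$ is therefore $\int_{0}^{\infty}x^{T}Fx\,dt=\frac{1}{2}x_{0}^{T}FG_{S}Fx_{0}$. Both metrics are linear and nondecreasing in $G_{S}$, and maxima of such functions are homogeneous convex metrics.

\begin{corollary}
The largest variance over a finite list of outputs can be approximated within a factor $\alpha(\epsilon)$. So can the largest integrated error over a finite list of initial states.
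\end{corollary}

\subsection{Convergence Rate}
The convergence rate $\lambda(S)$ is the infimum of $x^{T}Lx/x^{T}Fx$ over vectors that vanish on $S$ and have $x^{T}Fx>0$. Its reciprocal is the largest eigenvalue of $FG_{S}$.

\begin{corollary}
\label{cor:rate}
The maximum convergence rate can be approximated within a factor $\alpha(\epsilon)$.
\end{corollary}

\begin{proof}
Let $p=\lceil(1+\epsilon)\ln n\rceil$ and $\Phi(X)=\tr((FX)^{p})=\tr((F^{1/2}XF^{1/2})^{p})$. This is a convex metric with rational gradient $p(FX)^{p-1}F\succeq 0$. For every admissible $O$ with $|O|\leq k$, Theorem \ref{thm:main} gives
\[
1/\lambda(S)\leq\Phi(G_{S})^{1/p}\leq\alpha_{0}\Phi(G_{O})^{1/p}\leq\alpha_{0}n^{1/p}/\lambda(O).
\]
Since $n^{1/p}\leq 1+2/(1+\epsilon)$, the result follows from (\ref{eq:params}).
\end{proof}

\subsection{Double Integrators and Multiple Specifications}
If the followers obey $\ddot{x}=-Lx-L\dot{x}$ with unit white noise, their total position variance is $\frac{1}{2}\tr(G_{S}^{2})$. This is a convex metric of degree two, so Theorem \ref{thm:main} approximates it within a factor $\alpha(\epsilon)^{2}$. Different metrics can also be imposed together.

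\begin{corollary}
Let $\Phi_{1},\ldots,\Phi_{m}$ be convex metrics and let $c_{1},\ldots,c_{m}$ be rational. Suppose that some admissible set $O$ with $|O|\leq k$ satisfies $\Phi_{i}(G_{O})\leq c_{i}$ for all $i$. Then one can compute a set $S$ with $\Phi_{i}(G_{S}/\alpha(\epsilon))\leq c_{i}$ for all $i$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the convex metric $\max_{i}(\Phi_{i}-c_{i})$.
\end{proof}

\section{The Need for Additional Inputs}
\label{sec:lower}
We first show that, for general metrics, the factor must grow as $\epsilon$ tends to zero. In particular, no polynomial-time algorithm achieves a constant factor for all homogeneous convex metrics with only $k$ inputs.

\begin{theorem}
\label{thm:oracle}
Let $0<\epsilon\leq 1$, with $\epsilon k$ an integer, and let $\M$ have rank zero. Suppose that for every homogeneous convex metric on a complete graph, an algorithm returns, with probability at least $1/2$, at most $(1+\epsilon)k$ inputs whose cost is at most $1/(8\epsilon)$ times the optimum of (\ref{eq:problem}). Then it makes at least $\frac{1}{2}\exp(2\epsilon^{2}k/9)-1$ oracle queries on some instance with $n\leq 3k$ nodes.
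\end{theorem}

\begin{proof}
Let $m=\epsilon k$ and $n=k+2m$, and use unit weights. Then $G_{S}(v,v)=(1+1/|S|)/n$ for $v\notin S$. Choose a set $H$ of $2m$ nodes uniformly at random, and define the homogeneous convex metric
\[
\Phi_{H}(X)=\max\Big\{\sum_{v\in A}X_{vv}:\ |A|\leq m,\ |A\cap H|\leq 4m^{2}/n\Big\}.
\]
The set $V\setminus H$ has size $k$ and cost at most $8m^{2}/n^{2}$.

Let $A(X)$ index the $m$ largest diagonal entries of $X$, with ties broken in a fixed way. Call $X$ \emph{typical} if $|A(X)\cap H|\leq 4m^{2}/n$. For typical $X$, the set $A(X)$ attains the maximum, and we let the oracle return its diagonal indicator matrix as the subgradient. This answer does not depend on $H$. For fixed $X$, the mean of $|A(X)\cap H|$ is $2m^{2}/n$. By the Chernoff bound for sampling without replacement, $X$ is atypical with probability at most $\exp(-2m^{2}/(3n))\leq\exp(-2\epsilon^{2}k/9)$.

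Suppose that the algorithm makes at most $q$ queries. Fix its random choices and run it with the typical answers, obtaining queries and an output $S$ that do not depend on $H$. With probability at least $1-(q+1)\exp(-2\epsilon^{2}k/9)$, all of these queries and $G_{S}$ are typical, and the true run is the same. If $|S|\leq k+m$, at least $m$ nodes lie outside $S$, so $\Phi_{H}(G_{S})>m/n$. The ratio to the optimum then exceeds $n/(8m)>1/(8\epsilon)$. Success with probability $1/2$ thus requires $(q+1)\exp(-2\epsilon^{2}k/9)\geq 1/2$.
\end{proof}

The controllability constraint creates a second obstacle, which applies to an explicit metric. In \emph{max-min allocation}, there are $m\geq 2$ agents, $p$ items, and integer values $v_{ij}\geq 0$. Each item is given to one agent, and the goal is to maximize the smallest total value received by an agent.

\begin{theorem}
\label{thm:santa}
Consider averaging dynamics on connected undirected networks. Suppose that the maximum convergence rate over structurally controllable input sets of size at most $k$ can be approximated within a factor $\sigma$ in polynomial time, without exceeding the budget. Then max-min allocation can be approximated within a factor $3\sigma$ in polynomial time, using a network with $O(mp)$ nodes.
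\end{theorem}

The reduction appears in the appendix. Max-min allocation has polynomial-time approximations within any fixed positive power of the instance size \cite{cck}. A recent preprint \cite[Section 7]{barriers} rules out polynomial-time polylogarithmic approximations under a hypothesis that it calls Almost-ETH. Given that result and hypothesis, Corollary \ref{cor:rate} has no constant-factor counterpart with only $k$ inputs.

\section{Conclusions}
\label{sec:conclusion}
We showed that a controllability constraint of matroid type and a multiplicative performance guarantee can be met together, using any fixed fraction of additional inputs. In connected undirected networks the rounding holds in the semidefinite order, so one algorithm serves every convex metric. In directed networks the guarantee holds for the worst-case convergence time. The proof combines a linear matrix inequality for inverse grounded Laplacians with a reduction, through Foster's theorem, to the matroid median problem.

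For general metrics and small $\epsilon$, our results place the best polynomial-time factor between orders $1/\epsilon$ and $1/\epsilon^{2}$, and we have not closed this gap. Our constants are large, and we have not evaluated the algorithm numerically.

\section{Appendix}
This appendix contains the two proofs that were deferred.

\begin{proof}[Proof of Lemma \ref{lemma:gains}]
Let $q_{s}=(1+\beta)(y_{s}+\delta/n)$ and $Y=\{s:(1+\delta)q_{s}\geq 1\}$. Since $k\geq 1$,
\[
(1+\delta)\sum_{s}q_{s}\leq(1+\delta)^{2}(1+\beta)k<n.
\]
Hence $Y\neq V$, and it suffices to achieve $q_{s}\leq\ell_{s}\leq(1+\delta)q_{s}$ on $U$.

Start with $\kappa_{s}=L_{ss}/\delta$ on $U$. By Lemma \ref{lemma:basic}(a), $\ell_{s}\geq\kappa_{s}/(\kappa_{s}+L_{ss})=1/(1+\delta)>q_{s}$. While some $s\in U$ has $\ell_{s}>(1+\delta)q_{s}$, divide $\kappa_{s}$ by $1+\delta$. No entry of $\Gamma$ decreases in such a step. Thus $\ell_{s}$ falls by a factor of at most $1+\delta$, no other leverage falls, and $\ell\geq q$ continues to hold on $U$.

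To bound the number of steps, we bound $\Gamma$ from above. If $Y\neq\emptyset$, then $\Gamma\leq G_{Y}$ entrywise. If $Y=\emptyset$, fix a node $o$. Lemma \ref{lemma:basic} gives
\[
\Gamma_{ss}\leq G_{\{o\}}(s,s)+\frac{\Gamma_{so}\Gamma_{os}}{\Gamma_{oo}}\leq G_{\{o\}}(s,s)+\Gamma_{os}.
\]
Together with (\ref{eq:substoch}), this yields
\[
1+\delta\leq\sum_{s}q_{s}\leq\sum_{s}\ell_{s}\leq\sum_{s}\kappa_{s}G_{\{o\}}(s,s)+1.
\]
At every step, some node $u$ therefore has $\kappa_{u}\geq\bar{\kappa}$, where $\bar{\kappa}=\delta/\tr G_{\{o\}}$. Hence $\Gamma\leq(L+\bar{\kappa}e_{u}e_{u}^{T})^{-1}$ entrywise.

In both cases, the entries of $\Gamma$ never exceed a number $B$ of polynomial bit length that does not depend on $y$. It follows that $\kappa_{s}\geq q_{s}/B\geq\delta/(nB)$ throughout. Each gain is thus divided only polynomially many times, and its bit length is polynomial, independently of $y$.
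\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:santa}]
Let $v^{\ast}$ be the optimal value of the allocation instance. Bipartite matching decides whether $v^{\ast}\geq 1$, and in that case finds an allocation of value at least $1$. We may therefore assume that $v^{\ast}\geq 1$.

Create nodes $a_{i},b_{i},c_{i},c'_{i}$ for each agent $i$, a node $x_{ij}$ for each agent $i$ and item $j$, and a set $Z_{j}$ of $m-1$ nodes for each item $j$. The edges $a_{i}b_{i}$ and $b_{i}c_{i}$ have a large weight $\Lambda$, chosen below. The edge $c_{i}x_{ij}$ has weight $v_{ij}+\zeta$. The edge $c_{i}c'_{i}$ and all edges between $x_{ij}$ and $Z_{j}$ have weight $\zeta$. Here $1/\zeta$ is twice the number of edges. The network is connected. Set $k=p$.

We identify the feasible sets using Lemma \ref{lemma:lin}. The set $I$ of all nodes $x_{ij}$ and $c'_{i}$ has $mp+m$ elements. Its neighbors are the nodes $c_{i}$ and the nodes of the sets $Z_{j}$, of which there are $mp+m-p$. A feasible $S$ therefore consists of $p$ nodes of $I$, and every neighbor of $I$ is assigned to a node of $I\setminus S$. In particular, for each $j$, at most one node $x_{ij}$ lies in $S$. Giving item $j$ to agent $i$ whenever $x_{ij}\in S$ defines a partial allocation, whose value we denote by $v(S)$. Conversely, every allocation defines a feasible set, since the remaining nodes have a perfect matching.

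Let $S$ be feasible, and let $i$ be an agent of smallest value. Consider the indicator vector of $\{a_{i},b_{i},c_{i}\}\cup\{x_{ij}:x_{ij}\notin S\}$. The edges leaving this set have total weight at most $v(S)+1/2$, and its total degree is at least $4\Lambda$. Since $F$ is the degree matrix,
\[
\lambda(S)\leq\frac{v(S)+1/2}{4\Lambda}.
\]

Now let $S^{\ast}$ correspond to an optimal allocation, and let $\varphi$ vanish on $S^{\ast}$. Let $E_{i}$ be the contribution to $\varphi^{T}L\varphi$ of the edges $a_{i}b_{i}$, $b_{i}c_{i}$, and $c_{i}x_{ij}$ over all $j$. The series and parallel rules give $\varphi_{u}^{2}\leq(1/v^{\ast}+2/\Lambda)E_{i}$ for $u\in\{a_{i},b_{i},c_{i}\}$. If $\Lambda\geq 1+\sum_{i,j}v_{ij}$, these three nodes have total degree at most $5\Lambda$. Every other node has degree independent of $\Lambda$, and satisfies $\varphi_{u}^{2}\leq(n/\zeta)\varphi^{T}L\varphi$. Hence
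\[
\varphi^{T}F\varphi\leq\left(\frac{5\Lambda}{v^{\ast}}+B\right)\varphi^{T}L\varphi,
\]
where $B\geq 1$ is computable, has polynomial bit length, and does not depend on $\Lambda$. Taking $\Lambda=B(1+\sum_{i,j}v_{ij})$ gives $\lambda(S^{\ast})\geq v^{\ast}/(6\Lambda)$.

A feasible set with $\lambda(S)\geq\lambda(S^{\ast})/\sigma$ therefore has $v(S)+1/2\geq 2v^{\ast}/(3\sigma)$. The better of its allocation and the initial one has value at least
\[
\max\{v(S),1\}\geq\frac{2}{3}\left(v(S)+\frac{1}{2}\right)\geq\frac{v^{\ast}}{3\sigma}.\qedhere
\]
\end{proof}

\end{document}
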